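\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\V}{\mathbb{V}_{d,2}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{Spherical Sliced-Wasserstein through Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spherical Sliced-Wasserstein discrepancy (SSW) compares two measures on a sphere through their projections on great circles. Whether it separates measures depends on the kernel of a spherical Radon transform. This kernel has been studied with singular value decompositions and with uniqueness theorems from integral geometry. We determine it by a short elementary argument. A sign symmetry gives the back-projections of an explicit family of test functions, and these span the polynomials on the sphere. By the Stone--Weierstrass theorem, the transform is then injective on all finite signed measures, in every dimension. We deduce the kernel description of Bonet et al., and the fact that SSW is a distance on all probability measures.
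\end{abstract}

\section{Introduction}

Slicing replaces an optimal transport problem by a family of one-dimensional problems, which are cheap to solve \citep{rabin2011}. The result is a distance only if the slices determine the measure. In Euclidean space they do, because the Radon transform is injective.

For data on the sphere $S^{d-1}$, \citet{bonet2023} slice by projecting on great circles. They obtain the spherical Sliced-Wasserstein discrepancy $SSW_p$ and an associated Radon transform $\tilde R$. Their main theoretical result is a description of the kernel of $\tilde R$ (their Proposition~4). It comes with the statement that $SSW_p$ is a pseudo-distance, and a distance wherever $\tilde R$ is injective (their Proposition~5). The proof identifies the fibers of the projection, rotates each one into $S^{d-2}$, applies the description by \citet{rubin1999} of the kernel of the hemispherical transform, and carries the conclusion back to $S^{d-1}$. It does not decide whether the kernel is trivial.

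This question has since been answered. On $S^2$, \citet{quellmalz2023} computed a singular value decomposition in terms of spherical harmonics and Wigner $D$-functions, and proved injectivity on measures. In any dimension, \citet{liu2025} treated continuous densities by reduction to a uniqueness theorem of \citet{groemer1998} on integrals over half-subspheres. That theorem builds on ideas of \citet{backus1964}; see also \citet{goodey2006} for an extension and \citet{rubin2017} for inversion formulas. Most recently, \citet[Theorem~4.3]{kaetsu2026} obtained the distance property for all probability measures and all $d\ge3$, which is the closest statement to ours. We have not seen the appendix containing their proof, so our comparisons concern the other arguments.

\paragraph{Contributions.}
Our contribution is a simpler proof. We show that the back-projection operator sends explicit test functions to the polynomials $\langle x,y\rangle^{\eps}(1-\langle x,y\rangle^2)^k$, $\eps\in\{0,1\}$, up to positive constants. Hence $\tilde R\mu$ determines every moment of $\mu$. The whole proof of injectivity is in Appendices~\ref{app:lemma} and~\ref{app:inj}. It needs only the invariance of the slicing measure and the density of polynomials. It uses no spherical harmonics, no Fourier transform and no uniqueness theorem for another transform, and it handles singular measures without smoothing. We then derive both propositions of \citet{bonet2023} in a stronger form, without using any of their results.

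\section{Background}

This section fixes the notation and recalls the definitions of $SSW_p$ and $\tilde R$. Throughout, $d\ge2$ and $1\le p<\infty$. For a compact metric space $M$, we write $\mathcal M(M)$ for the finite signed Borel measures and $\mathcal P(M)$ for the probability measures.

\subsection{Spherical Sliced-Wasserstein discrepancy}

Let $\V=\{U\in\mathbb R^{d\times2},\ U^TU=I_2\}$ be the set of orthonormal pairs of vectors. The group $O(d)$ acts transitively on it by $U\mapsto QU$, and $\sigma$ denotes the invariant probability measure. By invariance, every nonempty open set has positive $\sigma$-measure, and $Uz$ is uniform on $S^{d-1}$ when $U\sim\sigma$ and $z\in S^1$ is fixed.

Each $U\in\V$ parametrizes a great circle $z\mapsto Uz$. The geodesic distance from $x\in S^{d-1}$ to $Uz$ is $\arccos\langle U^Tx,z\rangle$. If $U^Tx\ne0$, the Cauchy--Schwarz inequality shows that it is smallest when $z$ equals
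\begin{equation}
P^U(x)=\frac{U^Tx}{\|U^Tx\|_2}.
\end{equation}
If $U^Tx=0$, we set $P^U(x)=(1,0)$. For each $x$ this concerns a $\sigma$-null set of $U$, so by Fubini's theorem the convention affects none of the integrals below.

Let $W_p$ be the Wasserstein distance on $\mathcal P(S^1)$ for the arc length. It is a bounded distance which metrizes weak convergence \citep[Chapter~6]{villani2009}. For $\mu,\nu\in\mathcal P(S^{d-1})$, one sets
\begin{equation}
SSW_p^p(\mu,\nu)=\int_{\V}W_p^p(P^U_\#\mu,P^U_\#\nu)\dd\sigma(U).
\end{equation}
The integrand is measurable: $(x,U)\mapsto P^U(x)$ is Borel, hence $U\mapsto P^U_\#\mu$ is Borel for the weak topology.

\subsection{Spherical Radon transform}

The back-projection of $g\in C(S^1\times\V)$ is the function on $S^{d-1}$ given by
\begin{equation}
\tilde R^*g(x)=\int_{\V}g\big(P^U(x),U\big)\dd\sigma(U).
\end{equation}
The transform $\tilde R\mu$ of $\mu\in\mathcal M(S^{d-1})$ is the image of $\mu\otimes\sigma$ under $(x,U)\mapsto(P^U(x),U)$. By Fubini's theorem,
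\begin{equation}\label{eq:dual}
\int g\dd(\tilde R\mu)=\int_{S^{d-1}}\tilde R^*g\dd\mu=\int_{\V}\int_{S^1}g(z,U)\dd(P^U_\#\mu)(z)\dd\sigma(U).
\end{equation}
The first equality is how \citet{bonet2023} define $\tilde R\mu$, for absolutely continuous $\mu$.

\section{The kernel of the spherical Radon transform}

We first compute a family of back-projections. We then deduce the kernel of $\tilde R$, and finally the distance property. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Polynomial back-projections}

For $z=(z_1,z_2)\in S^1$, let $z^\perp=(-z_2,z_1)$. A pair $(z,U)$ gives a point $Uz$ of a great circle and the unit tangent $Uz^\perp$ at that point. When $z=P^U(x)$, this tangent is orthogonal to $x$, while $Uz$ lies in the hemisphere centered at $x$. The tangents therefore locate the line through $x$, and the points distinguish $x$ from $-x$. Our test functions use both.

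\begin{lemma}\label{lem:main}
For $y\in S^{d-1}$, an integer $k\ge0$ and $\eps\in\{0,1\}$, let
\begin{equation}\label{eq:g}
g(z,U)=\langle y,Uz\rangle^{\eps}\,\langle y,Uz^\perp\rangle^{2k}.
\end{equation}
There is a constant $c>0$, depending only on $d$, $k$ and $\eps$, such that
\begin{equation}\label{eq:main}
\forall x\in S^{d-1},\quad \tilde R^*g(x)=c\,\langle x,y\rangle^{\eps}\big(1-\langle x,y\rangle^2\big)^k.
\end{equation}
\end{lemma}

For $\eps=0$, this is the classical average of $\langle y,\cdot\rangle^{2k}$ over the subsphere orthogonal to $x$, that is, its transform in the sense of \citet{funk1913}. The single extra factor $\langle y,Uz\rangle$ supplies the odd degrees, which the Funk transform loses. The value of $c$ is never needed.

\subsection{Description of the kernel}

The right-hand sides of \eqref{eq:main} span the polynomials on the sphere, which gives the main result.

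\begin{proposition}\label{prop:inj}
Let $\mu\in\mathcal M(S^{d-1})$. If $\tilde R\mu=0$, then $\mu=0$.
\end{proposition}

Reading moments from a Radon transform is a standard idea in the Euclidean case \citep[Chapter~1]{helgason2011}. We are not aware of an earlier use of the functions \eqref{eq:g} to do so for $\tilde R$.

\citet[Proposition~4]{bonet2023} work with measures $\mu=f\dd x$. They describe the kernel as the set of even $\mu$ such that ``$\mu(H\cap S^{d-1})=0$'' for every linear hyperplane $H$. Two points of interpretation arise.

First, $\mu(H\cap S^{d-1})$ has to mean $\int_{H\cap S^{d-1}}f\dd\omega$, where $\omega$ is the $(d-2)$-dimensional surface measure (the counting measure if $d=2$). This is the role it plays in their proof. Taken literally, the condition would hold for the uniform measure, which is not in the kernel.

Second, their proof treats the transform of $f$ as an integral over a fiber of $P^U$, namely
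\begin{equation}
\bar Rf(z,U)=\int_{H_{z,U}}f\dd\omega,\qquad H_{z,U}=\{x\in S^{d-1},\ \langle x,Uz^\perp\rangle=0,\ \langle x,Uz\rangle>0\}.
\end{equation}
As \citet{quellmalz2023} pointed out on $S^2$, this differs from the transform in \eqref{eq:dual} by a weight. The next statement covers both transforms.

\begin{proposition}\label{prop:kernel}
For $f\in L^1(S^{d-1})$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\tilde R(f\dd x)=0$;
\item[(ii)] $\bar Rf(z,U)=0$ for almost every $(z,U)$;
\item[(iii)] $f$ is even and $\int_{H\cap S^{d-1}}f\dd\omega=0$ for almost every linear hyperplane $H$;
\item[(iv)] $f=0$ almost everywhere.
\end{enumerate}
\end{proposition}

The equivalence of (i), or of (ii), with (iii) is the description given by \citet{bonet2023}. By (iv), it makes no difference to require (iii) for every $H$ and a suitable version of $f$. The implication from (iii) to (iv) is the Minkowski--Funk uniqueness theorem, which is thus proved along the way.

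\subsection{Distance property}

Proposition~\ref{prop:inj} makes no regularity assumption, so it applies to the difference of any two probability measures, including empirical ones.

\begin{proposition}\label{prop:dist}
$SSW_p$ is a distance on $\mathcal P(S^{d-1})$.
\end{proposition}

In Appendix~\ref{app:weak}, we use the same test functions to show that $SSW_p$ metrizes weak convergence.

\section{Conclusion and discussion}

The kernel of the spherical Radon transform and the distance property of SSW both follow from the identity \eqref{eq:main}. Three facts are behind it: \emph{i)} the tangent to a great circle at the projection of $x$ is orthogonal to $x$, \emph{ii)} the slicing measure is invariant, and \emph{iii)} the remaining constant is the integral of a nonnegative function. The third fact takes the place of checking that singular values do not vanish. The argument does not provide the singular values themselves, which are useful for numerical inversion \citep{quellmalz2023}.

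\appendix

\section{Proofs}\label{app:proofs}

We write $\E$ for the expectation over $U\sim\sigma$.

\subsection{Proof of Lemma~\ref{lem:main}}\label{app:lemma}

Write $y=tx+se$, where $t=\langle x,y\rangle$, $s^2=1-t^2$ and $e$ is a unit vector orthogonal to $x$. Let $z=P^U(x)$ and
\[
A=\|U^Tx\|_2,\qquad B=\langle U^Te,z\rangle,\qquad C=\langle U^Te,z^\perp\rangle .
\]
Then $U^Tx=Az$ and $U^Te=Bz+Cz^\perp$, so $U^Ty=(tA+sB)z+sCz^\perp$ and
\begin{equation}\label{eq:expand}
g\big(P^U(x),U\big)=(tA+sB)^{\eps}\,(sC)^{2k}.
\end{equation}
The triple $(A,B,C)$ is a fixed function of $(U^Tx,U^Te)$. Since $\sigma$ is $O(d)$-invariant, its law is the same for all orthonormal pairs $(x,e)$. Replacing $e$ by $-e$ shows that this is also the law of $(A,-B,-C)$, so $\E[BC^{2k}]=0$. Taking expectations in \eqref{eq:expand} gives
\[
\tilde R^*g(x)=c\,t^{\eps}(1-t^2)^k,\qquad c=\E[A^{\eps}C^{2k}],
\]
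where $c$ depends on neither $x$ nor $y$. The function $A^{\eps}C^{2k}$ of $U$ is nonnegative, and at $U=(x\ \,e)$ it is continuous and equal to $1$. Hence $c>0$. \qed

\subsection{Proof of Proposition~\ref{prop:inj}}\label{app:inj}

If $\tilde R\mu=0$, then \eqref{eq:dual} and Lemma~\ref{lem:main} give
\begin{equation}\label{eq:moments}
\forall y\in S^{d-1},\ \forall k\ge0,\ \forall\eps\in\{0,1\},\quad \int\langle x,y\rangle^{\eps}\big(1-\langle x,y\rangle^2\big)^k\dd\mu(x)=0.
\end{equation}
We show that \eqref{eq:moments} forces $\mu=0$. The family $t^{\eps}(1-t^2)^k$ contains one polynomial of each degree, so it is a basis of $\mathbb R[t]$. Thus $\int\langle x,y\rangle^n\dd\mu(x)=0$ for all $n\ge0$ and all $y\in S^{d-1}$, and by homogeneity for all $y\in\mathbb R^d$. This integral is a polynomial in $y$ whose coefficients are positive multiples of the moments $\int x_1^{n_1}\cdots x_d^{n_d}\dd\mu(x)$, $n_1+\dots+n_d=n$. So $\mu$ vanishes on all polynomials. They are dense in $C(S^{d-1})$ by the Stone--Weierstrass theorem, hence $\mu=0$. \qed

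\subsection{Proof of Proposition~\ref{prop:kernel}}

Proposition~\ref{prop:inj} gives (i)$\iff$(iv). For the other two conditions, we first express $\bar R$ through $P^U$.

\paragraph{Integration along the fibers.}
Fix $U$. Each $x\in S^{d-1}$ outside the null set $\{U^Tx=0\}$ is uniquely of the form $x=\rho\,Uz+\xi$, where $z\in S^1$, $\xi$ lies in the open unit ball of $\ker U^T$, and $\rho=(1-\|\xi\|_2^2)^{1/2}$. Here $z=P^U(x)$ and $\rho=\|U^Tx\|_2$, and for fixed $z$ the variable $\xi$ parametrizes $H_{z,U}$. The derivative of $x$ with respect to the angle of $z$ is $\rho\,Uz^\perp$, which is normal to $H_{z,U}$ and has length $\rho$. Therefore $\mathrm dx=\rho\dd\omega\dd z$, and for every Borel function $h\ge0$,
\[
\int_{S^1}\int_{H_{z,U}}h\dd\omega\dd z=\int_{S^{d-1}}\frac{h(x)}{\|U^Tx\|_2}\dd x .
\]
Take $h(x)=f(x)g(P^U(x),U)$ with $f,g\ge0$ and integrate over $U$. This gives
\begin{equation}\label{eq:dualbar}
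\int_{\V}\int_{S^1}\bar Rf(z,U)\,g(z,U)\dd z\dd\sigma(U)=\int_{S^{d-1}}f(x)\,\E\left[\frac{g(P^U(x),U)}{\|U^Tx\|_2}\right]\mathrm dx .
\end{equation}
The number $\E[\|U^Tx\|_2^{-1}]$ does not depend on $x$, and the choice $f=g=1$ shows that it is finite. Now let $f\in L^1(S^{d-1})$. Applying \eqref{eq:dualbar} to $|f|$ and $g=1$ shows that $\bar Rf$ is defined almost everywhere and integrable, and that changing $f$ on a null set changes $\bar Rf$ only on a null set. By linearity, \eqref{eq:dualbar} holds for such $f$ and every continuous $g$.

\paragraph{(iv)$\implies$(iii)$\implies$(ii).}
Let $H$ be the hyperplane orthogonal to $Uz^\perp$. It is uniformly distributed when $(z,U)$ is. Up to an $\omega$-null set, $H\cap S^{d-1}$ is the disjoint union of $H_{z,U}$ and $H_{-z,U}=-H_{z,U}$. So, for almost every $(z,U)$,
\[
\int_{H\cap S^{d-1}}f\dd\omega=\bar Rf(z,U)+\bar Rf(-z,U).
\]
The right-hand side vanishes almost everywhere under (iv), and equals $2\bar Rf(z,U)$ almost everywhere when $f$ is even. Both implications follow.

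\paragraph{(ii)$\implies$(iv).}
Let $g$ be as in \eqref{eq:g}, and keep the notation of Appendix~\ref{app:lemma}. The variables $A,B,C$ are bounded and $\E[A^{-1}]<\infty$, so the same sign symmetry gives $\E[A^{-1}BC^{2k}]=0$. Dividing \eqref{eq:expand} by $A$, we find that the expectation in \eqref{eq:dualbar} equals
\[
\bar c\,t^{\eps}(1-t^2)^k,\qquad \bar c=\E[A^{\eps-1}C^{2k}].
\]
The constant $\bar c$ is finite and independent of $x$ and $y$, and $\bar c\ge c>0$ because $A\le1$. Hence (ii) implies \eqref{eq:moments} for $\mu=f\dd x$, and $\mu=0$ by Appendix~\ref{app:inj}. \qed

\subsection{Proof of Proposition~\ref{prop:dist}}

The quantity $SSW_p(\mu,\nu)$ is the $L^p(\sigma)$ norm of the bounded function $U\mapsto W_p(P^U_\#\mu,P^U_\#\nu)$. It is therefore finite and symmetric, and it vanishes when $\mu=\nu$. The triangle inequality follows from those of $W_p$ and of this norm.

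If $SSW_p(\mu,\nu)=0$, then $P^U_\#\mu=P^U_\#\nu$ for $\sigma$-almost every $U$. By \eqref{eq:dual}, $\tilde R(\mu-\nu)=0$, and Proposition~\ref{prop:inj} gives $\mu=\nu$. \qed

\subsection{An Additional Property}\label{app:weak}

The following statement is not used above. The implication from weak convergence appears in \citet[Proposition~8]{bonet2023}.

\begin{proposition}
Let $\mu_n,\mu\in\mathcal P(S^{d-1})$. Then $SSW_p(\mu_n,\mu)\to0$ if and only if $\mu_n\to\mu$ weakly.
\end{proposition}

\begin{proof}
Suppose that $\mu_n\to\mu$ weakly. For almost every $U$, the set $\{x,\ U^Tx=0\}$ is $\mu$-null, and $P^U$ is continuous outside it. By the continuous mapping theorem, $P^U_\#\mu_n\to P^U_\#\mu$ weakly, hence in $W_p$. Dominated convergence gives $SSW_p(\mu_n,\mu)\to0$.

Conversely, let $g$ be as in \eqref{eq:g}. As a function of $z$, it is a product of $2k+\eps$ factors, each $1$-Lipschitz and bounded by $1$. So \eqref{eq:dual} and Jensen's inequality give
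\[
\Big|\int\tilde R^*g\dd(\mu_n-\mu)\Big|\le(2k+\eps)\,SSW_1(\mu_n,\mu)\le(2k+\eps)\,SSW_p(\mu_n,\mu).
\]
If $SSW_p(\mu_n,\mu)\to0$, then by Lemma~\ref{lem:main}, $\nu-\mu$ satisfies \eqref{eq:moments} for every weak limit point $\nu$ of $(\mu_n)$. Hence $\nu=\mu$. Since $\mathcal P(S^{d-1})$ is weakly compact, $\mu_n\to\mu$.
\end{proof}

\end{document}
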